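\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{fact}[theorem]{Fact}

\title{Optimal Approximation of Min-Sum Submodular Cover on Unrelated Machines by Local Search}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Min-Sum Submodular Cover on Unrelated Machines}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Scheduling algorithms}
\keywords{Local search, submodularity, min-sum set cover, unrelated machines, release dates}
\nolinenumbers

\begin{document}

\maketitle

\begin{abstract}
We study Min-Sum Submodular Cover when the items are jobs to be run on unrelated parallel machines. On one machine, the best possible approximation factor is $4$, and a greedy algorithm attains it. On several machines, the standard greedy framework cannot certify a factor below $4e/(e-1)\approx 6.33$, even for set cover on identical machines. We show that the threshold is nevertheless still $4$. Moving one job at a time gives a deterministic $(4+\epsilon)$-approximation for every monotone submodular utility. Our main result is a randomized, fractional local search algorithm with the same factor when jobs have machine-dependent release dates and cannot be preempted. It also attains the optimal factor $(q+1)^{1+1/q}+\epsilon$ for the $\ell_q$ norm of the cover times, for all $q\ge1$ without release dates and for $1\le q\le2$ with them.
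\end{abstract}

\section{Introduction}

An instance of Parallel Min-Sum Submodular Cover has $n$ jobs, $m$ machines, and a monotone submodular utility function $u:2^{[n]}\to\mathbb{R}_{\ge0}$, given by an oracle. On machine $i$, job $j$ has an integer length $p_{ij}\ge1$ and an integer release date $r_{ij}\ge0$. A schedule runs each job on one machine, without interruption and not before its release date there. A machine runs one job at a time. If the jobs finish in the order $j_1,\ldots,j_n$, and job $j$ finishes at time $C_j$, then the goal is to minimize
\begin{align}\label{eq:obj}
\cost_q(C)=\sum_{k=1}^n C_{j_k}^{\,q}\,\bigl(u(\{j_1,\ldots,j_k\})-u(\{j_1,\ldots,j_{k-1}\})\bigr).
\end{align}
Here $q\ge1$ is a constant, and $q=1$ is the min-sum objective. The $q$th root of (\ref{eq:obj}) is the $\ell_q$ norm of the times at which utility is obtained.

With one machine, no release dates and $q=1$, this is Min-Sum Submodular Cover. Greedy is then a $4$-approximation~\cite{SG,ITT}, and any smaller constant is NP-hard to achieve~\cite{FLT}. For the $\ell_q$ version of Min-Sum Set Cover, greedy approximates (\ref{eq:obj}) within $(q+1)^{q+1}$, and this too is NP-hard to improve~\cite{GGKT,BBFT}.

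Local search also gives the factor $4$ on one machine. Munagala et al.~\cite{MBMW} proved this for coverage functions. Hellerstein, Lidbetter and Witter~\cite{HLW} extended it to second-order supermodular utilities and asked whether that assumption is needed. In their experiments local search often found better solutions than greedy, although its proven factor is no better. We show that on parallel machines local search achieves the optimal factor, which the greedy analysis does not reach.

The general form of the greedy algorithm repeatedly appends a partial solution with the largest gain in utility per unit of time. Happach, Hellerstein and Lidbetter~\cite{HHL} showed that an $\alpha$-approximation for this step gives a $4\alpha$-approximation overall. On one machine a single job is a best choice, so $\alpha=1$. With unit jobs on $m$ identical machines, the step contains Maximum Coverage with $m$ sets, so $\alpha\ge e/(e-1)$ unless $\mathrm{P}=\mathrm{NP}$~\cite{Feige}. Release dates add a second difficulty, since a long job can block a machine just before valuable jobs become available.

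The following three special cases show the range of the problem.

\paragraph*{Parallel Min-Sum Set Cover}
Each job is a subset of a finite universe, and $u(S)$ is the size of the union of the subsets in $S$. The objective is the sum over elements of the first time a subset containing the element is finished. The work closest to ours is that of Szyfelbein~\cite{Szy}, who introduced this problem and gave approximation algorithms for it that build on the greedy framework.

\paragraph*{Min-Sum Facility Location with Several Crews}
In the facility location problem of~\cite{HLW}, each customer is served by the best facility built so far, and the objective is the service value lost during construction. There a single crew does all the building. Our model allows many crews, with building times and earliest starting dates that depend on both the crew and the site.

\paragraph*{Weighted Completion Time}
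If $u$ is modular and $q=1$, we obtain the scheduling problem $R\,|\,r_{ij}\,|\sum w_jC_j$. Factors below $2$ are known for this case~\cite{IL}. In the general problem, the weight of a job depends on which jobs have already finished on all of the machines.

\paragraph*{Our Contributions}
We prove that unrelated machines and release dates do not change the approximability of Min-Sum Submodular Cover.
\begin{itemize}
\item Without release dates, a schedule that no single move improves is a $4$-approximation, and $O(n\log(n/\epsilon))$ moves give a $(4+\epsilon)$-approximation (Theorem~\ref{thm:local}). The case $m=1$ answers the question of~\cite{HLW} as a by-product.
\item With release dates, a fractional local search gives a $(4+\epsilon)$-approximation in expectation. More generally, it gives $(q+1)^{q+1}+\epsilon$ for $1\le q\le2$ (Theorem~\ref{thm:release}). This is our main result.
\item Without release dates, the same algorithm gives $(q+1)^{q+1}+\epsilon$ for every $q\ge1$ (Theorem~\ref{thm:norms}).
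\end{itemize}
Each factor matches the NP-hardness bound for one machine, unit jobs and a coverage function. We do not close one case. For $q>2$ with release dates, our factor for the $\ell_q$ norm is $(q+2)/(q+1)$ times the lower bound.

Several ingredients come from earlier work. Testing a solution by inserting the jobs of the optimum is the idea of~\cite{MBMW,HLW}. The resulting inequality has the same form as the one behind the price of anarchy of Smith's rule~\cite{CCGMO}. Our sampling rate $\beta/t$ is the kernel of Bansal et al.~\cite{BBFT}. Poisson clocks for submodular functions appear in C\u{a}linescu et al.~\cite{CCPV}, and the regret calculation is due to Zinkevich~\cite{Zin}. Writing a completion time as a mean busy time plus half a job length is standard in scheduling~\cite{SS}. The main new ingredient is a rule for ordering the sampled jobs, together with a queueing inequality (Lemma~\ref{lem:queue}). It shows that long jobs and forced idle time add nothing to the approximation factor.

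\section{Preliminaries}

We assume that $u(\emptyset)=0$ and $u([n])>0$. Write $u(j|S)=u(S\cup\{j\})-u(S)$, and let $\bar u(S)=u([n])-u(S)$ be the missing utility. Formula (\ref{eq:obj}) makes sense for any positive vector $C$, and summation by parts gives
\begin{align}\label{eq:integral}
\cost_q(C)=\int_0^\infty \bar u(\{j:C_j\le t\})\dd(t^q).
\end{align}
In particular, $\cost_q$ is non-decreasing in each coordinate. The \emph{weight} of a job in an ordering of $[n]$ is its marginal utility given the jobs before it.

\begin{observation}\label{obs:order}
If $v_1,\ldots,v_n$ are the weights of the jobs in any ordering, then $\cost_q(C)\le\sum_j v_jC_j^q$. Equality holds if the ordering sorts $C$.
\end{observation}

\begin{proof}
Submodularity gives $u(S)\ge\sum_{j\in S}v_j$, with equality for $S=[n]$. Hence $\bar u(S)\le\sum_{j\notin S}v_j$. Substitute this in (\ref{eq:integral}). The case of equality is the definition (\ref{eq:obj}).
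\end{proof}

Fix an optimal schedule, with completion times $C_j^*$ and value $\OPT$. We may assume that it starts each job as early as its order on the machine allows, so it ends by $T_0=\max r_{ij}+n\max p_{ij}$. Order the jobs by $C_j^*$. Let $O_j$ be the set of jobs before $j$, and let $w_j^*=u(j|O_j)$.

\begin{lemma}\label{lem:compare}
Let $C$ be a positive vector and let $S_t=\{j:C_j\le t\}$. For all $e_1,\ldots,e_n\ge0$,
\[
\sum_j\int_{e_j}^\infty u(j|S_t)\dd(t^q)\ \ge\ \cost_q(C)-\sum_jw_j^*e_j^q.
\]
\end{lemma}

\begin{proof}
Telescoping gives $\bar u(S_t)=\sum_ju(j|S_t\cup O_j)$. By submodularity, the $j$th term is at most $u(j|S_t)$ and at most $w_j^*$. Therefore
\[
\bar u(S_t)\le\sum_{j:e_j\le t}u(j|S_t)+\sum_{j:e_j>t}w_j^*.
\]
Now integrate.
\end{proof}

The terms $u(j|S_t\cup O_j)$ are tail sums of the variables $b_{ij}$ of~\cite{HLW}. We bound only these sums, which is why we do not need second-order supermodularity.

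Let $f_j=\min_i(r_{ij}+p_{ij})$, and fix a machine that attains the minimum as the \emph{home} of job $j$. Since $f_j\le C_j^*$, the computable quantity $B=\cost_q(f)$ satisfies $0<B\le\OPT$.

We write $\|Y\|_q=(\E |Y|^q)^{1/q}$ and $\ln_+y=\max\{\ln y,0\}$. We use two standard properties of Poisson processes~\cite[Theorems 4.1 and 20.4]{LP}.

\begin{fact}\label{fact:poisson}
Let $\Pi$ be a Poisson process with finite intensity measure $\lambda$.
\begin{enumerate}
\item (Mecke equation.) For measurable $g\ge0$, $\ \E\sum_{\omega\in\Pi}g(\omega,\Pi\setminus\{\omega\})=\int\E\, g(\omega,\Pi)\dd\lambda(\omega)$.
\item (Harris inequality.) Let $g(\Pi)$ and $h(\Pi)$ be square integrable. If adding a point never increases $g$ and never decreases $h$, then $\E[gh]\le\E[g]\,\E[h]$.
\end{enumerate}
\end{fact}

\section{A Local Search Algorithm for Unrelated Machines}

In this section $q=1$ and there are no release dates, so a schedule is a list of jobs for each machine. A \emph{move} takes one job out of its list and puts it at any position of any list.

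\begin{lstlisting}[caption={Local search on unrelated machines.},label=alg:local,captionpos=t,mathescape=true]
    put every job on its home machine, in non-decreasing order of $f_j$
    repeat $\lceil 2n\ln(n/\epsilon)\rceil$ times
        if no move lowers the cost, return the schedule
        make the move that lowers the cost most
    return the schedule
\end{lstlisting}

\begin{theorem}\label{thm:local}
Let $u$ be monotone and submodular, and let $0<\epsilon<1$. A schedule that no move improves has cost at most $4\,\OPT$. Algorithm~\ref{alg:local} returns a schedule of cost at most $(4+\epsilon)\OPT$, using $O(n^3(n+m)\log(n/\epsilon))$ oracle queries.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:local}: $4$-approximation}

\begin{lemma}\label{lem:progress}
Consider a schedule of cost $Z$. Let $\Delta\ge0$ be the largest decrease in cost that can be obtained with at most one move. Then $\Delta\ge(Z-4\,\OPT)/(2n)$.
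\end{lemma}

\begin{proof}
Let $C$ be the vector of completion times and let $S_t=\{l:C_l\le t\}$. Let $w_l$ be the weights in an ordering that sorts $C$. Let $R_i(t)$ be the total weight of the jobs on machine $i$ that finish after time $t$. Then $\sum_i\int_0^\infty R_i(t)\dd t=Z$.

We claim that for every job $j$, machine $i$ and time $s\ge0$,
\begin{align}\label{eq:move}
\Delta\ \ge\ \int_{2s+p_{ij}}^\infty u(j|S_t)\dd t-p_{ij}R_i(2s).
\end{align}
Put $e=2s+p_{ij}$. If $C_j\le e$, the integral is zero and the claim holds. Otherwise, move $j$ to machine $i$, directly after the jobs that now finish there by time $2s$. Then $j$ finishes by time $e$. The only jobs that can be delayed are those on $i$ that now finish after $2s$, and they are delayed by at most $p_{ij}$.

Let $C'$ be $C$ with $C_j$ replaced by $e$. By (\ref{eq:integral}), $\cost_1(C')=Z-\int_e^\infty u(j|S_t)\dd t$. We can sort $C'$ by moving $j$ forward in our ordering, and then each job $l\ne j$ has weight at most $w_l$. Observation~\ref{obs:order}, with this ordering, bounds the cost after the move by $\cost_1(C')+p_{ij}R_i(2s)$. This proves (\ref{eq:move}).

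For each $j$, apply (\ref{eq:move}) with the machine $i$ that runs $j$ in the optimal schedule. Choose $s$ uniformly from the interval $(C_j^*-p_{ij},C_j^*]$, so that $\E[2s+p_{ij}]=2C_j^*$. By Lemma~\ref{lem:compare}, the expected sum of the $n$ integrals is at least $Z-2\,\OPT$. The intervals on any one machine are disjoint, so the expected sum of the subtracted terms is at most
\[
\sum_i\int_0^\infty R_i(2s)\dd s=Z/2.
\]
Hence $n\Delta\ge Z/2-2\,\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The first statement is Lemma~\ref{lem:progress} with $\Delta=0$. The initial schedule has $C_j\le nf_j$, so its cost is at most $nB\le n\,\OPT$. This adapts the initialization of~\cite{HLW}. While $Z-4\,\OPT$ is positive, each move multiplies it by at most $1-1/(2n)$. After $\lceil2n\ln(n/\epsilon)\rceil$ moves it is at most $\epsilon\,\OPT$. An iteration examines at most $n(n+m)$ moves, with $n$ queries for each.
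\end{proof}

\section{A Fractional Local Search Algorithm for Release Dates and Norms}

With release dates, the proof of (\ref{eq:move}) fails. The job running at time $2s$ may have started long before $j$ is released, and then inserting $j$ causes a delay much larger than $p_{ij}$. We therefore search over fractional schedules. The search is guided by the integral in (\ref{eq:move}), and delays are controlled by linear constraints.

Fix $0<\epsilon<1$, and set
\[
\beta=q+1,\qquad K=1+n/\epsilon,\qquad T=K\max_jf_j.
\]
A \emph{slot} is a triple $a=(i,j,\tau)$, where $\tau$ is a power of $1+\epsilon$ with $r_{ij}+p_{ij}<\tau\le(1+\epsilon)T_0$. It stands for running $j$ on $i$ during $(\tau-p_{ij},\tau]$. We write $j_a$, $p_a$ and $\tau_a$ for its job, length and end. The set $\A$ of slots has polynomial size.

Round each $C_j^*$ up to the next strictly larger power of $1+\epsilon$. Together with the optimal machine assignment, this selects one slot for each job. Let $x^*\in\{0,1\}^{\A}$ be the indicator vector of these slots.

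A vector $x\in[0,1]^{\A}$ generates random \emph{requests}, each for a job on a machine.
\begin{itemize}
\item Slot $a$ makes requests at the points of a Poisson process on $[\tau_a,T]$ with intensity $\beta x_a/t$. These processes are independent, and the process is empty if $\tau_a>T$.
\item Job $j$ also gets one \emph{forced} request, on its home machine, at time $Kf_j$.
\end{itemize}
Let $S_t$ be the set of jobs requested by time $t$, so that $S_T=[n]$. Define
\[
\varphi=\int_0^\infty\bar u(S_t)\dd(t^q),\qquad
\Phi(x)=\E\,\varphi,\qquad
G_a=\int_{\tau_a}^\infty u(j_a|S_t)\dd(t^q).
\]

The algorithm has two parameters, which we choose separately for each theorem. The first is a polytope $P\subseteq[0,1]^{\A}$ that contains $0$ and $x^*$. The second is a rule that gives each Poisson request a \emph{key} $z$, depending only on its slot $(i,j,\tau)$ and its time $t$, such that
\begin{align}\label{eq:key}
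r_{ij}\ \le\ z\ \le\ t-p_{ij}/\beta.
\end{align}
The forced request for $j$ has key $Kf_j-p_{ij}$, which also satisfies (\ref{eq:key}).

\begin{lstlisting}[caption={Fractional local search and rounding.},label=alg:frac,captionpos=t,mathescape=true]
    $M\gets K^qB$,  $N\gets\lceil(|\A|K^q/\epsilon)^2\rceil$,  $\eta\gets1/(M\sqrt N)$,  $x^1\gets0$
    for $k=1,\ldots,N$ do
        sample requests from $x^k$ and compute $G^k=(G_a)_{a\in\A}$
        $x^{k+1}\gets$ the point of $P$ nearest to $x^k+\eta G^k$
    choose $x$ uniformly from $x^1,\ldots,x^N$ and sample fresh requests
    on each machine, run one copy of a job for each request,
        in order of keys, starting every copy as early as possible
    for each job, keep only the copy made for its first request
\end{lstlisting}

Distances are Euclidean. Both of our polytopes have polynomially many constraints, and the expected number of requests is polynomial. So for fixed $q$ the expected running time is polynomial in the input length and $1/\epsilon$. Here we count real arithmetic, sampling an exponential variable, and inverting an explicit monotone function as elementary operations.

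We prove the following results. In each, the algorithm is run with $\epsilon$ divided by a suitable constant depending on $q$.

\begin{theorem}\label{thm:release}
Let $1\le q\le2$. For every monotone submodular $u$ and arbitrary release dates, Algorithm~\ref{alg:frac} returns a schedule with $\E\,\cost_q\le((q+1)^{q+1}+\epsilon)\OPT$. In particular, it is a $(4+\epsilon)$-approximation for the min-sum objective.
\end{theorem}

\begin{theorem}\label{thm:norms}
Let $q\ge1$. For every monotone submodular $u$, Algorithm~\ref{alg:frac} returns a schedule with $\E\,\cost_q\le((q+1)^{q+1}+\epsilon)\OPT$ if there are no release dates. With release dates, the factor is $(q+1)(q+2)^q+\epsilon$.
\end{theorem}

\subsection{Analysis of the Search and the Rounding}

\begin{lemma}\label{lem:search}
The point $x$ chosen by Algorithm~\ref{alg:frac} satisfies $\E\,\Phi(x)\le\beta\bigl((1+\epsilon)^q+\epsilon\bigr)\OPT$.
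\end{lemma}

\begin{proof}
First fix any $x\in P$. Apply Lemma~\ref{lem:compare} to the vector of first request times, with $e_j$ equal to the rounded value of $C_j^*$. For every outcome, we get
\begin{align}\label{eq:gstar}
\langle G,x^*\rangle\ge\varphi-(1+\epsilon)^q\OPT.
\end{align}

Sort the requests by time, breaking ties between forced requests in a fixed way. For a request $\omega$, let $t_\omega$ be its time, and let $v_\omega$ be the marginal utility of its job given the jobs of earlier requests. Then
\begin{align}\label{eq:phi}
\varphi=\sum_\omega v_\omega t_\omega^q.
\end{align}
Drop the forced requests from this sum and apply the Mecke equation. This gives
\begin{align}\label{eq:gx}
\Phi(x)\ge\sum_a\int_{\tau_a}^\infty\frac{\beta x_a}{t}\,t^q\,\E\, u(j_a|S_t)\dd t=\frac{\beta}{q}\,\E\langle G,x\rangle,
\end{align}
where the integrands vanish for $t\ge T$. Since $1-q/\beta=1/\beta$, inequalities (\ref{eq:gstar}) and (\ref{eq:gx}) imply
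\begin{align}\label{eq:direction}
\E\langle G,x^*-x\rangle\ge\Phi(x)/\beta-(1+\epsilon)^q\OPT.
\end{align}

The forced requests ensure that $0\le G_a\le\varphi\le\cost_q(Kf)=M$. Projection onto $P$ does not increase the distance to $x^*$, so
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\eta\langle G^k,x^*-x^k\rangle+\eta^2|\A|M^2.
\]
Sum over $k$ and use $\|x^1-x^*\|^2\le|\A|$. We obtain
\[
\frac1N\sum_{k=1}^N\langle G^k,x^*-x^k\rangle\le\frac{|\A|M}{\sqrt N}\le\epsilon B\le\epsilon\,\OPT.
\]
Take expectations and apply (\ref{eq:direction}) conditionally on each $x^k$.
\end{proof}

Next we compare request times with completion times. Fix a machine. Let $W[s,z]$ be the total length of its Poisson requests with keys in $[s,z]$, and define
\begin{align}\label{eq:X}
W(z)=W[0,z],\qquad X(z)=\max_{0\le s\le z}\bigl(s+W[s,z]\bigr).
\end{align}
Thus $X(z)$ is the time at which a job arriving at time $z$ would start in a first-come, first-served queue, if every Poisson request arrived at its key.

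\begin{lemma}\label{lem:round}
Let $\gamma\ge\beta$. Suppose that $\|X(z)\|_q\le\gamma z$ for every $x\in P$, every machine and every possible key $z$. Then Algorithm~\ref{alg:frac} returns a schedule with
\[
\E\,\cost_q\le(\gamma+\epsilon)^q\,\beta\,\bigl((1+\epsilon)^q+\epsilon\bigr)\OPT.
\]
If there are no release dates, it is enough to assume that $\|W(z)\|_q\le\gamma z$.
\end{lemma}

\begin{proof}
Condition on $x$. The forced request for $j$ has length at most $f_j$ and key at least $(K-1)f_j=nf_j/\epsilon$. So the forced requests with keys at most $z$ have total length at most $\epsilon z$.

Consider a request $\omega$ with key $z$ and length $p$. Its copy belongs to an unbroken run of copies, the first of which starts at its release date. By (\ref{eq:key}), that date is at most the key of the first copy. Hence the copy for $\omega$ finishes by
\[
U_\omega=X(z)+\epsilon z+p,
\]
where $X$ is computed from the Poisson requests other than $\omega$. Without release dates the machine is never idle before this copy, and we may use $W$ in place of $X$. Ordering the jobs by their first requests, Observation~\ref{obs:order} bounds the cost by $\sum_\omega v_\omega U_\omega^q$.

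Apply the Mecke equation to the Poisson terms of this sum. It replaces them by an integral over $\omega$, in which the other requests have their original distribution. The latter is also true in each forced term. For fixed $\omega$, adding another request never increases $v_\omega$, by submodularity, and never decreases $U_\omega$. Also, by (\ref{eq:key}) and $\gamma\ge\beta$,
\[
\|U_\omega\|_q\le(\gamma+\epsilon)z+p\le(\gamma+\epsilon)t_\omega.
\]
The Harris inequality gives $\E[v_\omega U_\omega^q]\le(\gamma+\epsilon)^q\,t_\omega^q\,\E\, v_\omega$. By (\ref{eq:phi}) and the Mecke equation again, the expected cost is at most $(\gamma+\epsilon)^q\Phi(x)$. Lemma~\ref{lem:search} completes the proof.
\end{proof}

It remains to choose $P$ and the keys so that $\gamma$ is close to $\beta$. A machine whose fractional schedule is full of very short jobs already has $W(z)\approx\beta z$. So the factor $\beta$ must also cover all the idle time and fluctuation caused by long jobs.

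\subsection{Proof of Theorem~\ref{thm:release}: Release Dates}

The next lemma shows that this is possible if a job of length $p$ arriving at time $z$ is counted as $p(1+p/(2z))$ units of work.

\begin{lemma}[Queueing Inequality]\label{lem:queue}
Let $1\le q\le2$ and $\beta=q+1$. Consider finitely many independent Poisson streams of jobs on $(0,\infty)$. Stream $a$ has jobs of length $p_a$ and a bounded intensity $\lambda_a(z)$ that vanishes near $0$. Define $X$ by (\ref{eq:X}), with arrival times as keys. If
\begin{align}\label{eq:load}
\sum_a\lambda_a(z)\,p_a\Bigl(1+\frac{p_a}{2z}\Bigr)\le\beta\qquad\text{for all }z>0,
\end{align}
then $\|X(z)\|_q\le\beta z$ for all $z>0$.
\end{lemma}

\begin{proof}
Colour each arrival red with probability $2/\beta$ and blue otherwise, independently. The red streams satisfy (\ref{eq:load}) with right-hand side $2$, and the blue streams with right-hand side $q-1$. By (\ref{eq:X}), $X\le X^{\mathrm{red}}+W^{\mathrm{blue}}$. Since $q\le 2$, it suffices to prove
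\[
\|X^{\mathrm{red}}(z)\|_2\le2z\qquad\text{and}\qquad\|W^{\mathrm{blue}}(z)\|_q\le(q-1)z.
\]
Below, $\lambda_a$ denotes the intensity of the colour under discussion, and $\pi_a=p_a/z$. The expectations we differentiate are locally absolutely continuous, and the formulas for their derivatives hold almost everywhere.

\emph{Red arrivals.} Let $Y=X^{\mathrm{red}}(z)/z\ge1$, and define
\[
\psi(y)=y^2+2/y,\qquad F(z)=\E\,\psi(Y).
\]
An arrival from stream $a$ increases $Y$ by $\pi_a$. Between arrivals, either $X^{\mathrm{red}}$ is constant or $Y=1$. Since $\psi'(1)=0$, in both cases $\psi(Y)$ has derivative $-Y\psi'(Y)/z$. Therefore
\[
zF'(z)=\E\Bigl[\sum_az\lambda_a\bigl(\psi(Y+\pi_a)-\psi(Y)\bigr)-Y\psi'(Y)\Bigr].
\]
Put $\mu_a=2/(2+\pi_a)$ and $\alpha_a=\lambda_ap_a/(2\mu_a)$. Then $z\lambda_a=2\alpha_a\mu_a/\pi_a$, and the bound on the red streams says that $\sum_a\alpha_a\le1$. In Appendix~\ref{app:psi} we show that for all $y\ge1$ and $\pi>0$, with $\mu=2/(2+\pi)$,
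\begin{align}\label{eq:psi}
\frac{2\mu}{\pi}\bigl(\psi(y+\pi)-\psi(y)\bigr)-y\psi'(y)\le(2-\mu^2)\bigl(5-\psi(y)\bigr).
\end{align}
Sum these inequalities with coefficients $\alpha_a$. As $Y\psi'(Y)\ge0$, we get
\[
zF'(z)\le\Bigl(\sum_a\alpha_a(2-\mu_a^2)\Bigr)\bigl(5-F(z)\bigr).
\]
Near $0$ we have $F=3$, so Gr\"onwall's inequality gives $F\le5$ everywhere. The function $v\mapsto\psi(\sqrt v)=v+2/\sqrt v$ is convex and increasing on $[1,\infty)$, and it equals $5$ at $v=4$. By Jensen's inequality, $\E\, Y^2\le4$.

\emph{Blue arrivals.} There are none if $q=1$, so assume $q>1$. Now let $Y=W^{\mathrm{blue}}(z)/z$, $F(z)=\E\, Y^q$ and $y=F(z)^{1/q}$. By Minkowski's inequality,
\[
zF'(z)=\sum_az\lambda_a\,\E\bigl[(Y+\pi_a)^q-Y^q\bigr]-qy^q\le\sum_az\lambda_a\bigl((y+\pi_a)^q-y^q\bigr)-qy^q.
\]
Suppose that $y\ge q-1$. The second derivative of $y^q$ is non-increasing, so
\[
(y+\pi)^q-y^q\le qy^{q-1}\pi\Bigl(1+\frac{(q-1)\pi}{2y}\Bigr)\le qy^{q-1}\pi\Bigl(1+\frac\pi2\Bigr).
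\]
The bound on the blue streams then gives $zF'(z)\le qy^{q-1}(q-1-y)\le0$. Since $F=0$ near $0$, it follows that $y$ never exceeds $q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}]
Let $\ell_a(z)$ be the length of $(\tau_a-p_a,\tau_a]\cap[0,z]$. Let $P$ consist of the vectors $x\in[0,1]^{\A}$ such that, for every machine $i$,
\begin{align}\label{eq:P1}
\sum_{a\text{ on }i}x_a\,\ell_a(z)\le z\qquad\text{for all }z\ge0.
\end{align}
The left-hand side is piecewise linear in $z$, so it suffices to impose (\ref{eq:P1}) at the endpoints of the slots. The intervals of the optimal schedule on a machine are disjoint, and rounding only moves them to the right. Hence $x^*\in P$.

To define the keys, let
\[
h_a(z)=\frac1{p_a}\int_{\tau_a-p_a}^{\tau_a}\ln_+\frac{z+p_a/2}{s+p_a/2}\dd s.
\]
This function is zero up to $\tau_a-p_a>0$. After that it increases strictly to infinity, with
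\[
h_a'(z)=\frac{\ell_a(z)}{p_a(z+p_a/2)}.
\]
A request of slot $a$ at time $t$ gets the key $z\ge\tau_a-p_a$ that solves $h_a(z)=\ln(t/\tau_a)$.

This key is at least the release date. The mean of $s+p_a/2$ over the slot is $\tau_a$, so Jensen's inequality gives $h_a(z)\ge\ln((z+p_a/2)/\tau_a)$. Thus $z\le t-p_a/2\le t-p_a/\beta$, and (\ref{eq:key}) holds.

The expected number of requests of slot $a$ up to a time $t\in[\tau_a,T]$ is $\beta x_a\ln(t/\tau_a)$. So its keys form a Poisson process with intensity $\lambda_a(z)\le\beta x_ah_a'(z)$. On each machine, (\ref{eq:P1}) gives
\[
\sum_a\lambda_a(z)\,p_a\Bigl(1+\frac{p_a}{2z}\Bigr)\le\frac\beta z\sum_ax_a\,\ell_a(z)\le\beta.
\]
By Lemma~\ref{lem:queue}, we can apply Lemma~\ref{lem:round} with $\gamma=\beta$. The resulting factor is $\beta^{q+1}+O(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norms}: All Norms}

For large $q$, a long job with a small key would contribute too much to the $q$th moment. We therefore use the largest keys that (\ref{eq:key}) permits, and we write a bound on the exponential moment of $W$ into the polytope.

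\begin{proof}[Proof of Theorem~\ref{thm:norms}]
A request of slot $a$ at time $t$ gets the key $z=t-p_a/\beta$. This is at least $\tau_a-p_a$, so (\ref{eq:key}) holds. All keys, including the forced ones, lie in $[1/2,T]$.

Let $\theta=q/\beta\in[1/2,1)$. Let $P$ consist of the vectors $x\in[0,1]^{\A}$ such that
\begin{align}\label{eq:P2}
\sum_{a\text{ on }i}x_a\bigl(e^{\theta p_a/z}-1\bigr)\ln_+\frac{z+p_a/\beta}{\tau_a}\le\theta
\end{align}
for every machine $i$ and every power $z$ of $1+\epsilon$ in $[1/2,(1+\epsilon)T]$. In Appendix~\ref{app:exp} we show that for $0<p\le\tau$ and $z>0$,
\begin{align}\label{eq:interval}
\bigl(e^{\theta p/z}-1\bigr)\ln_+\frac{z+p/\beta}{\tau}\le\frac\theta z\int_{\tau-p}^{\tau}\ln_+\frac zs\dd s.
\end{align}
Sum (\ref{eq:interval}) over the disjoint intervals of the optimal schedule on machine $i$. The total is at most $(\theta/z)\int_0^z\ln(z/s)\dd s=\theta$. Rounding $\tau$ up cannot increase the left-hand side of (\ref{eq:interval}), so $x^*\in P$.

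Fix $x\in P$, a machine, and one of the values $z$ in (\ref{eq:P2}). The number of requests of slot $a$ with key at most $z$ is Poisson, with mean at most $\beta x_a\ln_+((z+p_a/\beta)/\tau_a)$. These numbers are independent, so (\ref{eq:P2}) gives
\[
\E\, e^{\theta W(z)/z}\le e^{\beta\theta}=e^q.
\]
Apply $y^q\le e^{q(y-1)}$ to $y=W(z)/(\beta z)$. It follows that $\|W(z)\|_q\le\beta z$. Since $W$ is non-decreasing, $\|W(z)\|_q\le(1+\epsilon)\beta z$ for every $z\in[1/2,T]$.

Without release dates, Lemma~\ref{lem:round} applies with $\gamma=(1+\epsilon)\beta$, and the factor is $\beta^{q+1}+O(\epsilon)$. With release dates, we use $X(z)\le z+W(z)$ and take $\gamma=1+(1+\epsilon)\beta$. The factor is then $\beta(\beta+1)^q+O(\epsilon)$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The inequality used in Lemma~\ref{lem:queue}}\label{app:psi}

We prove (\ref{eq:psi}). Let $D$ be its left-hand side minus its right-hand side. We have $0<\mu<1$ and $\mu\pi=2-2\mu$. Also,
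\[
\frac{\psi(y+\pi)-\psi(y)}{\pi}=2y+\pi-\frac2{y(y+\pi)},\qquad y\psi'(y)=2y^2-\frac2y.
\]
With $v=\mu(y+\pi)=\mu y+2-2\mu>0$, these give
\[
D=-(2-\mu y)^2-2-4\mu+5\mu^2+\frac{6-2\mu^2}{y}-\frac{4\mu^2}{yv}.
\]
Using $4/v\ge4-v$ and factoring out $1-\mu$, we obtain
\begin{align}\label{eq:D}
D\le-(2-\mu y)^2+(1-\mu)H(y),\qquad H(y)=\frac{6+6\mu+2\mu^2}{y}-(2+6\mu+\mu^2).
\end{align}

Suppose first that $y\ge2$. The function $H$ is decreasing, with $H(2)=1-3\mu$ and $H(3)<0$. If $H(y)\le0$, then $D\le0$. Otherwise $\mu<1/3$ and $y<3$. In that case $(2-\mu y)^2\ge1\ge(1-\mu)H(y)$, and again $D\le0$.

Now suppose that $1\le y\le2$. Let $\kappa=(1-\mu)(2+\mu)$. Substituting $(2-\mu y)^2\ge2\kappa(2-\mu y)-\kappa^2$ in (\ref{eq:D}) gives $D\le(1-\mu)J(y)$, where
\[
J(y)=(2+\mu)(2\mu y-2-\mu-\mu^2)+H(y).
\]
The function $J$ is convex, and
\[
J(1)=-\mu^3<0,\qquad J(2)=-3+\mu+\mu^2-\mu^3<0.
\]
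So $J<0$ on $[1,2]$, and $D\le0$.

\subsection{The inequality used in Theorem~\ref{thm:norms}}\label{app:exp}

We prove (\ref{eq:interval}). By scaling, we may take $z=1$. Recall that $1/\beta=1-\theta$, and set
\[
\zeta=\ln\frac{1+(1-\theta)p}{\tau},\qquad c=\frac{e^{\theta p}-1}{\theta p}.
\]
If $\zeta\le0$ there is nothing to prove, so assume $\zeta>0$. The left-hand side of (\ref{eq:interval}) is then $\theta pc\zeta$. By Jensen's inequality, the right-hand side is at least $-\theta p\ln(\tau-p/2)$. It therefore suffices to show that $\tau-p/2\le e^{-c\zeta}$.

We have $\tau=(1+(1-\theta)p)e^{-\zeta}$ and $e^{-c\zeta}\ge e^{-\zeta}(1-(c-1)\zeta)$. So it is enough that
\[
(1-\theta)p+(c-1)\zeta\le pe^{\zeta}/2.
\]
From $p\le\tau<1+(1-\theta)p$ we get $\theta p<1$. Since $e^y\le1+y+y^2$ on $[0,1]$, it follows that $c-1\le\theta p$. It remains to check that
\[
1-\theta+\theta\zeta\le e^{\zeta}/2.
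\]
The left-hand side is linear in $\theta\in[1/2,1]$. At $\theta=1/2$ the inequality is $1+\zeta\le e^\zeta$, and at $\theta=1$ it is $2\zeta\le e^\zeta$. Both hold for all $\zeta\ge0$.

\end{document}
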